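# A Polynomial-Time Defense Against Clean-Label Poisoning for Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a clean-label poisoning attack, the adversary chooses the inputs it injects but an honest annotator labels them. Correct labels do not make such examples harmless. Even when the clean data has a large margin, $K$ of them can make online gradient descent err on $\Omega(\sqrt K)$ clean examples. The polynomial-time guarantees known for this problem grow polynomially with $K$ or with the dimension $d$.

In this work, we give a deterministic polynomial-time learner that makes $O(\gamma^{-4}\log(\min\{K,d\}+2/\gamma))$ mistakes on clean examples of margin $\gamma$, on every stream and without knowing which examples are clean. The learner works with kernels, tolerates wrong labels at a bounded cost each, and has a randomized multiclass version. We then show that no learner that predicts with a linear classifier has such a guarantee, and that the logarithm is necessary.

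## 1 Introduction

A classifier that learns from a public stream can be attacked by anyone who contributes to the stream. A natural precaution is to accept only unlabeled inputs and have a trusted annotator label them. Wang, Jha and Chaudhuri (2019) call this the *labeling oracle defense*, and attacks that get through it are called *clean-label* attacks (Shafahi et al., 2018).

Wang et al. showed that this defense can put some target models out of the reach of an attacker facing online gradient descent (OGD). This does not bound the damage in their fully-online setting, where the learner pays for each clean example it misclassifies. There they gave two examples, under a norm defense, suggesting that high dimension and low margin favor the attacker. They left provable defenses against clean-label attacks for future work.

In this work, we ask how well an efficient learner can do behind a labeling oracle. Suppose the oracle is a halfspace, clean examples have margin $\gamma$, and the attacker inserts $K$ examples of any margin. We know of two types of polynomial-time guarantee. The classical analysis of the perceptron (Novikoff, 1962) gives $1/\gamma^2+\sqrt K/\gamma$ clean mistakes. Algorithms for online inverse optimization remove $K$ but pay for the dimension, and the best of them (Gupta et al., 2026) gives $O(\sqrt d/\gamma)$.

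We improve the dependence on both $K$ and $d$ exponentially. Our contributions are:

- We give the Gated Perceptron, a deterministic polynomial-time learner with no parameters. It makes $O(\gamma^{-4}\log(K+2/\gamma))$ clean mistakes in any dimension. Each wrongly labeled example adds $O(\gamma^{-3})$ to the bound.
- We add a filter under which the learner makes $O(\gamma^{-4}\log(2d/\gamma))$ clean mistakes against an *unlimited* budget, in time $\mathrm{poly}(d,1/\gamma)$ per example.
- We extend these logarithmic bounds to any number of classes.

We then study which features of the result are necessary:

- OGD makes $\Omega(\sqrt K)$ clean mistakes already in four dimensions. Every learner that predicts with a linear classifier can be forced into $\Omega(\sqrt K/\gamma)$, whatever filter it uses.
- Every learner can be forced into $\Omega(\log\min\{K,d\})$ clean mistakes. We also give low-degree evidence that efficient learners cannot lower the exponent $4$ below $8/3$.

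Thus, at a fixed margin, the budget needed to cause $M$ clean mistakes rises from quadratic in $M$ to exponential in $M$. Obtaining this requires a change in the prediction rule, and cannot be done by sanitizing the data fed to a linear model.

**Related Work.** Blum et al. (2021) study clean-label attacks aimed at one test point, and Larsen et al. (2026) study correctly labeled insertions into an offline sample. Goel et al. (2023) and Edelman and Goel (2026) consider online injections, but their learner may abstain and is also charged for mistakes on injected points.

The closest guarantees come from contextual search and inverse optimization (Lobel et al., 2018; Gollapudi et al., 2021). Gupta et al. (2026) obtain total regret $O(\sqrt d)$ in polynomial time. With the two actions $\pm x$, a clean mistake costs regret at least $2\gamma$, which gives the bound quoted above. Logarithmic dependence on the stream length $T$ is familiar from covering arguments (Ben-David et al., 2009; Rakhlin et al., 2015). Those use $T^{O(1/\gamma^2)}$ experts, whereas our concern is polynomial running time.

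Several of our ingredients are standard. The gate update is that of Widrow and Hoff (1960). The potential is of the Gaussian type used by McMahan and Orabona (2014), and the determinant argument is that of the second-order perceptron (Cesa-Bianchi et al., 2005). Running many learners on reweighted copies of a stream appears in Blum and Mansour (2007), and with fixed gates in Veness et al. (2021). To our knowledge, the evolving gates and their analysis in Appendix A.2 are new.

## 2 The Setting

### 2.1 Learning Protocol

Inputs lie in the unit ball of $\mathbb R^d$ or of a Hilbert space. In round $t$ the learner sees $x_t$, predicts a label, and then sees $y_t\in\{\pm1\}$. Following Wang et al., we call $y_tx_t$ the *one-sided form* of the example. Running time counts operations on real numbers, including exponentials and square roots. We write $h^-=\max\{-h,0\}$.

### 2.2 Threat Model

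**Defense.** The labeling oracle is given by an unknown vector $w$ with $\|w\|\le1$, and it may break ties arbitrarily. Every example therefore lies in the feasible set
$$\mathcal F=\{(x,y):\ \|x\|\le 1,\ y\langle w,x\rangle\ge0\}.$$
Clean examples also satisfy $y\langle w,x\rangle\ge\gamma$, where $0<\gamma\le1$.

**Attacker.** The attacker inserts at most $K$ examples from $\mathcal F$. It knows $w$ and the learner's state. Its goal is to maximize the number $M$ of clean examples that the learner misclassifies. The learner is never told which examples are clean.

Our upper bounds for two classes hold for every sequence. They therefore allow the attacker to choose its positions and to see the whole clean stream in advance.

## 3 Analysis

The perceptron is vulnerable because it adds all of its mistakes into one vector. Mistakes on $K$ examples near the boundary can contribute a useless component of length $\sqrt K$, which hides the clean updates.

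Our learner starts new perceptrons at every mistake. Each has a *gate*, so that it responds mainly to inputs correlated with the example that created it. The gate shrinks along every direction to which it responds. This limits the total weight that the perceptron can ever receive, however large $K$ is.

**Units.** A *unit* holds a vote vector $v$ and a scalar $s$, initially $v=0$ and $s=1$. There is one *base unit*, with gate $g(z)=1$, whose vote we call $\theta$. For each integer $j\ge1$ and each rate $\kappa\in\{1,\frac12,\frac14,\dots\}$ with $\kappa\ge1/j$, there is a *gated unit* $(j,\kappa)$. It becomes active after the $j$-th update, holds a further vector $u$, and has gate $g(z)=\sqrt\kappa\,|\langle u,z\rangle|$.

**Potential.** Let $P(v,s)=s^{-1/2}\exp\big(\|v\|^2/(2s)\big)$, and define
$$\Psi=P(\text{base unit})+\sum_{(j,\kappa)}j^{-3}\,P(\text{unit }(j,\kappa)).$$
Let $\Psi[z]$ be the value that $\Psi$ would have after a call to Update$(z)$ below. Inactive units have $P=1$ and cancel when two such values are compared.

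> **Algorithm 1: Gated Perceptron**
>
> On input $x$, predict $+1$ if $\Psi[x]\ge\Psi[-x]$, and $-1$ otherwise. If the label $y$ differs from the prediction, call Update$(yx)$.
>
> **Update$(z)$**, on its $n$-th call:
> 1. For the base unit and each active unit, compute $g=g(z)$, then set $v\leftarrow v+gz$ and $s\leftarrow s+g^2$.
> 2. For each active gated unit, set $u\leftarrow u-\kappa\langle u,z\rangle z$.
> 3. Activate all units $(n,\kappa)$, with $u=z$.

### 3.1 Bounded Poisoning Budget

Our main theorem makes no assumption on the stream. It bounds the mistakes at every margin, for every comparison vector at once.

**Theorem 3.1.** *Run Algorithm 1 on any sequence of examples in the unit ball. Let $z_1,\dots,z_N$, with $N\ge1$, be the one-sided forms of its mistakes, and let $L=12\ln(2N)$. For every $\|w\|\le1$ and $\gamma\in(0,1]$, writing $h_n=\langle w,z_n\rangle$,*
$$\#\{n:h_n\ge\gamma\}\ \le\ \frac{300}{\gamma^4}\Big(L+\sum_n\min\{(h_n^-)^2,\ \gamma h_n^-\}\Big).\tag{1}$$
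*The same count is also at most $\big(\sqrt{NL}+\sum_n h_n^-\big)/\gamma$. In particular, under the labeling oracle defense,*
$$M=O\big(\gamma^{-4}\log(K+2/\gamma)\big).$$
*Each round takes $O(dN\log 2N)$ operations.*

**Remark.** Bound (1) improves on the perceptron once $K$ exceeds $\gamma^{-6}$, up to logarithmic factors. The second bound retains the perceptron's guarantee for smaller $K$, again up to such factors. If the annotator mislabels a point at distance $\beta$ from the boundary, the cost in (1) is $O(\min\{\beta^2/\gamma^4,\beta/\gamma^3\})$.

All vectors in the algorithm lie in the span of its mistakes, so it also runs in $\mathrm{poly}(N)$ time with a kernel.

The theorem also bounds test error. Suppose $n$ clean examples are drawn i.i.d. at fixed positions, and the attacker cannot see future ones. Then the classifier used at a uniformly random clean position has expected test error $\mathbb E[M]/n$.

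### 3.2 Unlimited Poisoning Budget

In finite dimension, the learner can certify that most poisoning examples have small margin and ignore them. Let $A=I+\sum_n z_nz_n^\top$, summed over the updates made so far. The *filtered* Gated Perceptron is given $\gamma$, and carries out a call to Update$(z)$ only if
$$(1+\|\theta\|)\,z^\top A^{-1}z\ \ge\ \gamma^2.\tag{2}$$
Unlike an outlier filter, this rule discards the examples that most resemble earlier ones.

**Theorem 3.2.** *Under the labeling oracle defense in $\mathbb R^d$, the filtered Gated Perceptron makes $O(d^2\gamma^{-4}\log^3(2d/\gamma))$ updates in total, and*
$$M=O\big(\gamma^{-4}\log(\min\{K,d\}+2/\gamma)\big).$$
*This includes $K=\infty$. Its memory and time per round are $\mathrm{poly}(d,1/\gamma)$.*

### 3.3 More Than Two Classes

Suppose round $t$ presents a finite label set with feature vectors $\phi_t(y)$, at pairwise distance at most $1$. The oracle's label $y_t$ maximizes $\langle w,\phi_t(y)\rangle$ and is fixed before the learner draws its prediction $\hat y_t$.

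**Theorem 3.3.** *There is a randomized polynomial-time learner, given $\gamma$, with the following guarantee against any adaptive attacker. For each $\delta\in(0,1)$, with probability at least $1-\delta$, the number of rounds $t\le T$ with $\langle w,\phi_t(y_t)-\phi_t(\hat y_t)\rangle\ge\gamma$ is*
$$O\big(\gamma^{-4}\log(2\min\{T,d/\gamma\}/\delta)\big).$$

**Remark.** This bounds the clean mistakes whenever each clean label leads the others by $\gamma$. For inverse optimization over explicitly listed actions, it bounds the number of $\gamma$-suboptimal recommendations.

## 4 Lower Bounds

### 4.1 Linear Predictors

We say that a linear classifier $\theta$ errs on $(x,y)$ if $y\langle\theta,x\rangle\le0$. We begin with the learner of Wang et al. and the poisoning schedule of their high-dimensional example.

**Lemma 4.1.** *Consider OGD with the logistic loss, initial model $0$, and any fixed learning rate $\eta>0$. There is a two-point clean distribution in $\mathbb R^4$ with margin $1/100$ on which an attacker, inserting one feasible example after every ten clean ones, causes $\Omega(\sqrt K)$ clean mistakes as $K\to\infty$.*

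A better filter or update rule does not remove this weakness on general streams. In the next lemma the clean examples, like the poisoning ones, are chosen adaptively. Theorem 3.1 covers such streams.

**Lemma 4.2.** *Let $\gamma\le1/2$ and $K\ge1/\gamma^2$. Consider any learner, possibly randomized, that fixes a linear classifier $\theta_t$, visible to the attacker, before each round. It can be forced to make at least $\sqrt K/(17\gamma)$ clean mistakes in expectation, on a stream of length $K$ in dimension $O(K)$.*

### 4.2 General Learners

An elementary example shows that the logarithm in Theorems 3.1 and 3.2 is needed.

**Lemma 4.3.** *For $d=K=2^k$ and $\gamma=1/\sqrt2$, every learner can be forced to make $k/2$ clean mistakes in expectation.*

Without poisoning, the perceptron makes at most $\gamma^{-2}$ mistakes. Our last result suggests that efficient learners cannot recover this rate under attack, even up to logarithms. For distributions $\mathbb P$ and $\mathbb Q$, let $\mathrm{Adv}_D$ be the supremum of $\mathbb E_{\mathbb P}f/\sqrt{\mathbb E_{\mathbb Q}f^2}$ over polynomials $f$ of degree at most $D$.

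**Theorem 4.4.** *For every $p<8/3$ there are $c>0$ and distributions $\mathbb P_k,\mathbb Q_k$ on $\mathbb R^{\mathrm{poly}(k)}$, with $\mathbb Q_k$ standard Gaussian, such that:*

1. *$\mathrm{Adv}_D=1+o(1)$ for $D=k^c$.*
2. *Any polynomial-time learner with $\mathbb E[M]\le\gamma^{-p}\,\mathrm{polylog}(T)$ on all feasible streams of length $T$ yields a polynomial-time test that distinguishes $\mathbb P_k$ from $\mathbb Q_k$ with advantage $\frac12-o(1)$.*

**Remark.** Statements like the first are commonly taken as evidence that no efficient test exists (Kunisky et al., 2019). They do not prove it. Our instance is a variant of the planted sparse vector and nonnegative PCA problems (Mao and Wein, 2021; Bandeira et al., 2021).

## 5 Conclusion

Behind a linear labeling oracle, an efficient learner can hold the damage from poisoning to a logarithm of the attacker's budget or of the dimension. Linear predictors cannot do so. We have not determined the best exponent of $1/\gamma$ in polynomial time: we prove that it is at most $4$ and give evidence that it is at least $8/3$. It also remains open to keep a logarithmic bound efficiently when the annotator is arbitrary throughout a band of width $\gamma^{O(1)}$ around the boundary.

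## References

- A. Bandeira, D. Kunisky, A. Wein. Average-case integrality gap for non-negative principal component analysis. MSML, 2021.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- A. Blum, S. Hanneke, J. Qian, H. Shao. Robust learning under clean-label attack. COLT, 2021.
- A. Blum, Y. Mansour. From external to internal regret. JMLR, 2007.
- N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. SIAM J. Comput., 2005.
- E. Edelman, S. Goel. Reliable abstention under adversarial injections. arXiv:2602.20111, 2026.
- S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS, 2023.
- S. Gollapudi et al. Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819, 2021.
- A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, D. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
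- D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.
- K. G. Larsen, C. Pabbaraju, A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.
- I. Lobel, R. Paes Leme, A. Vladu. Multidimensional binary search for contextual decision-making. Operations Research, 2018.
- C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
- H. B. McMahan, F. Orabona. Unconstrained online linear learning in Hilbert spaces. COLT, 2014.
- A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.
- A. Shafahi et al. Poison frogs! Targeted clean-label poisoning attacks on neural networks. NeurIPS, 2018.
- J. Veness et al. Gated linear networks. AAAI, 2021.
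- Y. Wang, S. Jha, K. Chaudhuri. An investigation of data poisoning defenses for online learning. arXiv:1905.12121, 2019.
- B. Widrow, M. Hoff. Adaptive switching circuits. IRE WESCON, 1960.

## A Proofs

### A.1 The Potential

There are at most $j$ units with first index $j$. Hence initially $\Psi\le1+\sum_j j^{-2}<3$.

**Lemma A.1.** *In every state and for every $\|z\|\le1$, we have $\frac12(\Psi[z]+\Psi[-z])\le\Psi$.*

*Proof.* Activation does not change $P$, so consider the base unit or an active unit. Its gate has the same value $g$ at $z$ and at $-z$. Put $s'=s+g^2$. The average of its two possible new potentials is
$$\frac1{\sqrt{s'}}\exp\Big(\frac{\|v\|^2+g^2\|z\|^2}{2s'}\Big)\cosh\frac{g\langle v,z\rangle}{s'}.$$
Since $\cosh a\le e^{a^2/2}$, this is at most
$$\frac{e^{g^2/(2s')}}{\sqrt{s'}}\exp\Big(\frac{\|v\|^2}{2}\Big(\frac1{s'}+\frac{g^2}{s'^2}\Big)\Big).$$
Now $e^{g^2/s'}\le(1-g^2/s')^{-1}=s'/s$, and $\frac1{s'}+\frac{g^2}{s'^2}\le\frac1{s'}+\frac{g^2}{ss'}=\frac1s$. So the average is at most $P(v,s)$. ∎

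**Lemma A.2.** *Each gated unit has $\|u\|\le1$ at all times, and $\sum g^2\le1$ over its lifetime. Suppose further that $\Psi\le3/\delta$ throughout $N$ updates, where $0<\delta\le1$, and let $L=12\ln(2N/\delta)$. Then, throughout these updates, $\|\theta\|^2\le NL$ and every gated unit has $\|v\|^2\le L$.*

*Proof.* An update lowers $\|u\|^2$ by $\kappa\langle u,z\rangle^2(2-\kappa\|z\|^2)\ge g^2$, and $\|u\|\le1$ at activation. This proves the first statement and gives $s\le2$.

A gated unit with $j\le N$ has $P\le3N^3/\delta$. Therefore $\|v\|^2\le4\ln(3\sqrt2N^3/\delta)\le L$. The base unit has $s\le2N$ and $P\le3/\delta$, so $\|\theta\|^2\le4N\ln(3\sqrt{2N}/\delta)\le NL$. ∎

### A.2 Proof of Theorem 3.1

The following lemma is the core of the paper. It does not depend on how the updates were chosen.

**Lemma A.3.** *Suppose that after updates $z_1,\dots,z_N$ in the unit ball, every gated unit has $\|v\|^2\le L$, where $L\ge1$. Then (1) holds with this $L$.*

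*Proof.* Let $E=\sum_n\min\{(h_n^-)^2,\gamma h_n^-\}$ and $R=L+E$. Choose the power of two $\kappa$ with
$$\frac{\gamma^2}{72R}<\kappa\le\frac{\gamma^2}{36R}.$$
Let $J=\{j\le N:\ h_j\ge\gamma,\ j\ge1/\kappa\}$ and $m=|J|$.

For $j\in J$, the unit $(j,\kappa)$ exists. Let $u_{j,n}$ be its gate vector after update $n\ge j$, so that $u_{j,j}=z_j$. For $n>j$, put
$$a_{j,n}=\langle u_{j,n-1},z_n\rangle,\qquad g_{j,n}=\sqrt\kappa\,|a_{j,n}|.$$
By Lemma A.2, $\sum_n g_{j,n}^2\le1$ and $g_{j,n}\le\sqrt\kappa$.

**Step 1: a unit with a short vote has received little margin.** Fix $j\in J$. Its final vote is $v=\sum_{n>j}g_{j,n}z_n$, so $\sum_{n>j}g_{j,n}h_n=\langle w,v\rangle\le\sqrt L$.

To bound the negative terms, apply Cauchy–Schwarz to those with $h_n^-\le\gamma$, and use $g_{j,n}\le\sqrt\kappa$ on the rest:
$$\sum_{n>j}g_{j,n}h_n^-\le\sqrt E+\frac{\sqrt\kappa\,E}{\gamma}\le\sqrt E+\frac{\sqrt R}6 .$$
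We have $|h|=h+2h^-$ and $\sqrt L+2\sqrt E\le\sqrt{5R}$. Hence
$$\sum_{n>j}g_{j,n}|h_n|\le\Big(\sqrt5+\frac13\Big)\sqrt R\le3\sqrt R.\tag{3}$$

**Step 2: the gate keeps its component along $w$, and responds little to $J$.** By the gate update and (3),
$$\langle w,u_{j,N}\rangle=h_j-\kappa\sum_{n>j}a_{j,n}h_n\ \ge\ \gamma-3\sqrt{\kappa R}\ \ge\ \frac\gamma2.\tag{4}$$
Keeping only the terms $n\in J$ in (3), each of which has $h_n\ge\gamma$, we also get
$$\sum_{n\in J,\,n>j}|a_{j,n}|\le\frac{3\sqrt R}{\gamma\sqrt\kappa}\le\frac{26R}{\gamma^2}.\tag{5}$$

**Step 3: add the gates.** Let $U_n=\sum_{j\in J,\,j\le n}u_{j,n}$, with $U_0=0$. All of these gates are updated by the same linear map. Thus
$$U_n=(I-\kappa z_nz_n^\top)U_{n-1}+\mathbf 1[n\in J]\,z_n .$$
The map is a contraction, and
$$\langle(I-\kappa z_nz_n^\top)U_{n-1},z_n\rangle=(1-\kappa\|z_n\|^2)\langle U_{n-1},z_n\rangle.$$
It follows that
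$$\|U_n\|^2\le\|U_{n-1}\|^2+\mathbf 1[n\in J]\Big(1+2\sum_{j\in J,\,j<n}|a_{j,n}|\Big).$$
In particular, updates outside $J$ never lengthen $U$, no matter how many there are.

Summing over $n$ and applying (5) gives $\|U_N\|^2\le m+52mR/\gamma^2$. On the other hand, (4) gives $\|U_N\|\ge\langle w,U_N\rangle\ge\gamma m/2$. Therefore
$$m\le\frac4{\gamma^2}+\frac{208R}{\gamma^4}.$$
The condition $j\ge1/\kappa$ excluded fewer than $72R/\gamma^2$ indices. As $R\ge1$ and $\gamma\le1$, the total count is at most $300R/\gamma^4$. ∎

We can now prove the theorem. On a mistake, Algorithm 1 moves to the smaller of $\Psi[x]$ and $\Psi[-x]$. By Lemma A.1 the potential never increases, so $\Psi\le3$ always. Lemma A.2 with $\delta=1$ and Lemma A.3 give (1). The second bound follows from $\sum_nh_n=\langle w,\theta\rangle\le\sqrt{NL}$.

Under the labeling oracle defense, every $h_n\ge0$ and $N\le K+M$. Hence $M\le3600\gamma^{-4}\ln(2K+2M)$. If $M\le K$, the claim follows. Otherwise $M\le3600\gamma^{-4}\ln(4M)$, which gives $M=O(\gamma^{-4}\log(2/\gamma))$.

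Finally, there are $O(N\log2N)$ active units, and each costs $O(d)$ operations per round. ∎

### A.3 Proof of Theorem 3.2

Skipping an update leaves $\Psi$ unchanged, so still $\Psi\le3$. For later use, we assume only that $\Psi\le3/\delta$. Consider any prefix of the stream with $N\ge1$ updates, and let $L=12\ln(2N/\delta)$.

**Every clean mistake passes the filter.** Since $0\le h_n\le1$, at all times
$$w^\top Aw\le1+\sum_nh_n^2\le1+\langle w,\theta\rangle\le1+\|\theta\|.$$
By Cauchy–Schwarz, $\langle w,z\rangle^2\le(w^\top Aw)(z^\top A^{-1}z)$. So every $z$ with $\langle w,z\rangle\ge\gamma$ satisfies (2). Lemmas A.2 and A.3 then give $M\le300L/\gamma^4$.

**There are few updates.** An update multiplies $\det A$ by $1+z^\top A^{-1}z$. By (2) and Lemma A.2, this factor is at least $1+\gamma^2/(2\sqrt{NL})$. Every eigenvalue of $A$ is at most $1+N$. Using $\ln(1+a)\ge a/2$ on $[0,1]$,
$$\frac{N\gamma^2}{4\sqrt{NL}}\le d\ln(1+N)\le\frac{dL}{12}.$$
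Thus $N\le d^2L^3/(9\gamma^4)$. Since $L=12\ln(2N/\delta)$, this forces $L=O(\log(2d/(\gamma\delta)))$.

Setting $\delta=1$ gives the bounds in terms of $d$. The bound in terms of $K$ follows from $N\le K+M$, as before. ∎

### A.4 Proof of Theorem 3.3

When $\hat y_t\ne y_t$, the learner calls the filtered update with $z=\phi_t(y_t)-\phi_t(\hat y_t)$. This vector has $\|z\|\le1$ and $\langle w,z\rangle\ge0$.

Set $\Psi[z]=\Psi$ whenever $z$ fails (2). The test (2) is even in $z$, so Lemma A.1 remains true. Define
$$G(\hat y,y)=\Psi[\phi_t(y)-\phi_t(\hat y)]-\Psi[\phi_t(\hat y)-\phi_t(y)].$$
By Lemma A.1, the potential after the round is at most $\Psi+\frac12G(\hat y_t,y_t)$.

The matrix $G$ is skew-symmetric, so its zero-sum game has value $0$. A linear program therefore finds a distribution for $\hat y_t$ under which $\mathbb E\,G(\hat y_t,y)\le0$ for every $y$. The learner samples from this distribution.

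Then $\Psi$ is a nonnegative supermartingale. By Ville's maximal inequality, it stays at most $3/\delta$ forever with probability at least $1-\delta$. On this event, the argument of Appendix A.3 bounds the number of rounds with $\langle w,z\rangle\ge\gamma$ by $300L/\gamma^4$, where $L=O(\log(2d/(\gamma\delta)))$. Since $N\le T$, we also have $L\le12\ln(2T/\delta)$. ∎

### A.5 Proof of Lemma 4.1

Let $w=e_1$ and $z=(e_1-e_2)/100$. The clean examples are $(z,+1)$ and $(-z,-1)$, and each adds $\eta z/(1+e^{\langle\theta,z\rangle})$ to the model $\theta$.

Every poisoning example is a unit vector $x$ orthogonal to $e_1$ and to the current $\theta$. The oracle labels it $+1$, and it adds $\eta x/2$ to $\theta$. Here subscripts denote coordinates. Let $q$ be the projection of $\theta$ on $\mathrm{span}(e_3,e_4)$. A *cycle* is ten clean examples followed by one poisoning example.

**Phase 1.** For $n=\lfloor K/2\rfloor$ cycles, the attacker picks $x\in\mathrm{span}(e_3,e_4)$ orthogonal to $q$. At the end, $\|q\|=\eta\sqrt n/2$.

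In this phase only clean examples change $\mu=\langle\theta,z\rangle\ge0$. Each raises $\mu$ by at most $ce^{-\mu}$, where $c=\eta\|z\|^2$. By convexity, each raises $e^\mu$ by at most $e^c-1$. So $\theta_1=-\theta_2=O(\log n)$ at the end of the phase.

**Phase 2.** For $\lfloor\sqrt n/4\rfloor$ cycles, the attacker picks
$$x=\frac{\|q\|e_2-\theta_2\,q/\|q\|}{\sqrt{\|q\|^2+\theta_2^2}}.$$
A cycle changes $\|q\|$ by at most $\eta/2$ and $\theta_2$ by at most $0.6\eta$. For large $n$, we therefore have $|\theta_2|\le\frac38\eta\sqrt n\le\|q\|$ throughout the phase.

So each poisoning example raises $\theta_2$ by at least $\eta/(2\sqrt2)>0.35\eta$. Ten clean examples raise $\theta_1-\theta_2$ by at most $0.2\eta$. Hence $\theta_1-\theta_2$ falls by at least $0.15\eta$ per cycle. After $O(\log n)$ cycles it stays negative, and all remaining $\Omega(\sqrt n)$ clean examples of the phase are misclassified. ∎

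### A.6 Proof of Lemma 4.2

Let $r=\lfloor1/(4\gamma^2)\rfloor\ge1/(8\gamma^2)$ and $n=\lceil2\sqrt{Kr}\rceil$. Take orthonormal vectors $e_1,\dots,e_n,f_1,\dots,f_K$. Draw a uniform $r$-element set $S\subseteq[n]$ and independent uniform signs $\sigma_t$, and set
$$w=\frac1{\sqrt{2r}}\Big(\sum_{i\in S}e_i+\frac{2r}n\sum_t\sigma_tf_t\Big).$$
The choice of $n$ gives $\|w\|\le1$.

In round $t$, let $i_t$ minimize $\langle\theta_t,e_i\rangle$. The attacker presents an example with one-sided form
$$z_t=\frac1{\sqrt2}\Big(e_{i_t}-\frac1n\sum_ie_i+\sigma_tf_t\Big).$$
Then $\|z_t\|\le1$ and $\langle w,z_t\rangle=(\mathbf 1[i_t\in S]+r/n)/(2\sqrt r)$. So every example is feasible. Those with $i_t\in S$ have margin at least $\gamma$, and we declare them clean.

The learner errs whenever $\sigma_t\langle\theta_t,f_t\rangle\le0$. This has probability at least $1/2$, because $\sigma_t$ is independent of $\theta_t$. The whole interaction is independent of $S$. The expected number of clean mistakes is therefore at least
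$$\frac{Kr}{2n}\ge\frac{\sqrt{Kr}}6\ge\frac{\sqrt K}{17\gamma}.\qquad∎$$

### A.7 Proof of Lemma 4.3

Run a knockout tournament on the $2^k$ coordinates. A match between $i<j$ is the input $(e_i-e_j)/\sqrt2$. Its label is a fair coin, and $i$ advances if the label is $+1$. Let $w$ be the basis vector of the champion. The champion's matches have margin $1/\sqrt2$ and are the clean examples. All other matches have margin $0$.

Stage $\ell$ has $2^{k-\ell}$ matches, and the learner errs on each with probability $1/2$. Given the history up to and including such a match, its winner becomes champion with probability $2^{\ell-k}$. Each of the $k$ stages thus contributes $1/2$ to $\mathbb E[M]$. ∎

### A.8 Proof of Theorem 4.4

Choose $c\in(0,\frac14)$ with $p(\frac34+c)<2$. Let $\varepsilon=k^{-1/4+c}$ and $T=\lceil k/\varepsilon\rceil$. Let $b$ equal $\sqrt{(1-\varepsilon)/\varepsilon}$ with probability $\varepsilon$, and $-\sqrt{\varepsilon/(1-\varepsilon)}$ otherwise. Let $a=\sqrt{1-\varepsilon}\,b+\sqrt\varepsilon\,g$, where $g$ is an independent standard Gaussian. Then $a$ has mean $0$ and variance $1$.

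Under $\mathbb Q_k$, the vectors $\xi_1,\dots,\xi_{T+1}\in\mathbb R^k$ are independent standard Gaussians. Under $\mathbb P_k$, we draw a uniform unit vector $\omega$ and replace the component of each $\xi_t$ along $\omega$ by an independent copy $a_t$ of $a$. The last copy is conditioned on $b_{T+1}>0$.

**Part 1.** Let $H_i$ be the orthonormal Hermite polynomials. Define
$$\alpha(\tau)=\sum_i(\mathbb E H_i(a))^2\tau^i,\qquad\beta(\tau)=\sum_i(\mathbb E[H_i(a)\mid b>0])^2\tau^i .$$
Let $\rho=\langle\omega,\omega'\rangle$ for an independent copy $\omega'$. For standard Gaussian $\xi$, the expectation of $H_i(\langle\omega,\xi\rangle)H_j(\langle\omega',\xi\rangle)$ is $\mathbf 1[i=j]\rho^i$. Expanding the likelihood ratio in Hermite polynomials therefore gives
$$\mathrm{Adv}_D^2=\sum_{m\le D}\mathbb E[\rho^m]\cdot[\tau^m]\big(\alpha(\tau)^T\beta(\tau)\big),$$
where $[\tau^m]$ extracts a coefficient. These coefficients are nonnegative, and $\mathbb E\rho^m\le(m/k)^{m/2}$. So $\mathrm{Adv}_D^2\le\alpha(\rho_0)^T\beta(\rho_0)$, where $\rho_0=\sqrt{D/k}$.

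The identity $H_i(x)=\mathbb E(x+\sqrt{-1}\,g)^i/\sqrt{i!}$ gives
$$|H_i(x)|\le\frac{(|x|+\sqrt i)^i}{\sqrt{i!}}\le(2+2|x|)^i.$$
Also $\mathbb E[H_i(a)\mid b]=(1-\varepsilon)^{i/2}H_i(b)$. For large $k$, the $i$-th coefficient of $\beta$ is thus at most $(16/\varepsilon)^i$. The $i$-th coefficient of $\alpha$ is zero for $i=1,2$, and at most $4\varepsilon^2(16/\varepsilon)^i$ for $i\ge3$.

Put $q=16\rho_0/\varepsilon=16k^{-1/4-c/2}$. Then $\beta(\rho_0)\le1/(1-q)$, and $T(\alpha(\rho_0)-1)=O(k\varepsilon q^3)=O(k^{-c/2})$. Hence $\mathrm{Adv}_D=1+o(1)$.

**Part 2.** Draw uniform labels $y_t$. Let $f_1,\dots,f_T$ be orthonormal and orthogonal to $\mathbb R^k$. For $t\le T$, set
$$x_t=\frac{y_t\xi_t}{2\sqrt k}+\frac{f_t}2,\qquad w=\frac13\Big(\omega+\frac1{\sqrt k}\sum_{t\le T}y_ta_t^-f_t\Big),$$
rescaling any $x_t$ that leaves the unit ball. The vector $w$ is used only in the analysis. Call example $t$ clean if $b_t>0$.

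Under $\mathbb P_k$, the following hold with probability $1-o(1)$:

- Every $\|\xi_t\|^2\le3k$, so no input is rescaled and $y_t\langle w,x_t\rangle=\max\{a_t,0\}/(6\sqrt k)$.
- $\|w\|\le1$. This follows from $a_t^-\le\sqrt\varepsilon(1+|g_t|)$ and the law of large numbers.
- Every clean example has $a_t\ge1/(2\sqrt\varepsilon)$, and so has margin at least $\gamma=1/(12\sqrt{\varepsilon k})$.

On this event, the learner makes at most $\gamma^{-p}\mathrm{polylog}(T)=o(k)$ clean mistakes in expectation. The number of clean examples has second moment $O(k^2)$. By Cauchy–Schwarz, the complementary event also contributes $o(k)$ to $\mathbb E[M]$.

The test picks $t$ uniformly from $[T]$ and runs the learner on the first $t-1$ examples. It then forms $x_t$ with $\xi_{T+1}$ in place of $\xi_t$, and accepts if the learner predicts $y_t$. Under $\mathbb P_k$, it rejects with probability $\mathbb E[M]/(\varepsilon T)=o(1)$. Under $\mathbb Q_k$, the label $y_t$ is independent of everything the learner has seen, so the test accepts with probability $1/2$. ∎
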